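# Benign Overfitting at the Information-Theoretic Threshold in Two-Layer ReLU Convolutional Neural Networks for Noisy XOR Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU convolutional neural networks (CNNs) overfit XOR data benignly under the same condition as in linear problems, provided that the signal patch is observed without noise. When that patch is noisy, the learner must also discover which of two opposite clusters each example came from. Existing guarantees for interpolating gradient descent then need a signal so strong that a single inner product reveals the answer. We remove this restriction. Let $D=\sigma_p^4d/\mu^4$, where $\mu$ is the signal strength, $\sigma_p$ the noise level and $d$ the dimension. In the usual high-dimensional regime, we prove that full-batch gradient descent interpolates labels flipped at rate $p$ and has test error at most $p+\exp(-\Omega(n/D))$ once the sample size satisfies $n\ge D\cdot\mathrm{polylog}$. The guarantee lasts for exponentially many iterations. We also prove that no algorithm approaches error $p$ with $O(D)$ samples, and that no rotation-invariant convolutional kernel does so with $o(D^2)$ samples. The interpolating network therefore learns this nonlinear problem at its statistical limit, up to logarithmic factors.

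## 1 Introduction

A model overfits benignly when it fits noisy training labels exactly and still predicts almost optimally (Bartlett et al., 2020). For mixtures with a linear Bayes classifier, one quantity governs this phenomenon in logistic regression (Cao et al., 2021), fully connected networks (Frei et al., 2022a) and ReLU CNNs (Kou et al., 2023). Overfitting is benign once the sample size $n$ exceeds
$$D:=\sigma_p^4d/\mu^4 .$$

Meng, Zou and Cao (2023) obtained the same threshold for XOR data. They concluded that a CNN learns XOR as efficiently as a linear model learns a Gaussian mixture, and they suggested informally that it beats kernel methods quadratically. In their model, however, the signal patch is an exact copy of one of four vectors. A learner could read these vectors off a few examples. The threshold there is thus a property of gradient descent, whereas for Gaussian mixtures it is a statistical limit.

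The comparison becomes exact when the signal patch is noisy too, and then much less is known. Xu et al. (2024) proved benign overfitting for noisy XOR clusters when $\mu^2\gtrsim n^{0.51}\sigma_p^2\sqrt d$, that is, $D\lesssim n^{-1.02}$. In that range the inner product of two examples reveals whether they share a cluster. When $D\gg1$, no pair of examples does. The clusters are visible only in the sample as a whole, and the network has to find them after it has already memorized every label.

We show that gradient descent does find them. Our contributions are the following.

1. We prove benign overfitting on noisy XOR data for $n\ge D\cdot\mathrm{polylog}$. This weakens the requirement of Xu et al. (2024) on $\mu^4$ by a factor of about $n^2$. The result covers CNNs with any fixed number of patches. For fully connected networks it allows every flipping rate $p<1/2$.
2. We prove that every algorithm needs $n\gg D$, and that rotation-invariant kernels need $n\gtrsim D^2$. The network is therefore optimal up to logarithms, and its advantage over kernels is quadratic.
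3. We give a method for analyzing data reuse in ReLU networks. Patches that have never activated a filter act as fresh samples for it. This lets us follow a feature from size $n^{-1/2}$ to saturation despite the discontinuous gradient.

Section 2 gives the setting, Section 3 the results, and Section 4 the main steps of the proof. Section 5 concludes. Complete proofs are in the appendices.

### 1.1 Additional Related Works

**Benign overfitting in neural networks.** We use the coefficient decomposition of Cao et al. (2022) and the induction on ratios of loss derivatives from Chatterji and Long (2021), Frei et al. (2022a) and Kou et al. (2023). Comparison with a virtual sequence is an idea of Meng et al. (2023), whose sequence consists of loss derivatives. Ours consists of filters. Xu et al. (2024) recognized that the initial imbalance between opposite clusters selects a neuron's direction, and that oscillation suppresses the feature of the other class.

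**Learning the XOR function.** Frei et al. (2022b) analyze early-stopped gradient descent when $\mu^2\gtrsim\sigma_p^2d$. Glasgow et al. (2023) show that near-maximum-margin networks with powers of the ReLU generalize when $n\gtrsim\sigma_p^2d/\mu^2$, and can fail below that level. Glasgow (2023) and Taheri et al. (2024) learn Boolean XOR from $\widetilde O(d)$ samples, using a fresh batch at every step. Separations from kernels appear in Wei et al. (2019) and Refinetti et al. (2021).

**Data reuse and statistical limits.** Dandi et al. (2024) and Kovačević et al. (2026) study full-batch training with $n\gtrsim d$, whereas here $n\ll d$. The scale $n\asymp D$ is the spectral threshold of Baik et al. (2005). The exponent $n/D$ is known for two-component mixtures (Giraud and Verzelen, 2019; Ndaoud, 2022).

### 1.2 Notation

We write $\Phi$ for the standard normal distribution function and $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C>0$, and those in $O(\cdot)$, may depend on the number of patches $P$, the flipping rate $p$ and the failure probability $\delta$. These three are held fixed. The symbol $o(\cdot)$ refers to $d\to\infty$, uniformly over the admissible parameters, filters, samples and times.

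## 2 Learning Noisy XOR Data with Two-Layer CNNs

**Definition 2.1.** Fix $P\ge1$, $p\in[0,1/2)$ and orthogonal vectors $u,v\in\mathbb R^d$ of norm $\mu$. An example $(\mathbf x,y)$ with $\mathbf x=(x^{(1)},\dots,x^{(P)})$ is generated as follows.

1. Draw $(\bar x,\bar y)$ uniformly from $\{(u,1),(-u,1),(v,-1),(-v,-1)\}$.
2. Draw the $P$ patches independently from $N(0,\sigma_p^2I_d)$, and add $\bar x$ to one of them, chosen uniformly.
3. Set $y=-\bar y$ with probability $p$, and $y=\bar y$ otherwise.

For $P=2$ this is the orthogonal-feature model of Meng et al. (2023), with isotropic noise on both patches. For $P=1$ it is the model of Xu et al. (2024).

With $\sigma(z)=\max\{z,0\}$, the network is
$$f(W,\mathbf x)=\sum_{j=\pm1}\frac jm\sum_{r=1}^m\sum_{l=1}^P\sigma(\langle w_{j,r},x^{(l)}\rangle).\tag{2.1}$$
Given $n$ independent examples, we minimize
$$\mathcal L(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(W,\mathbf x_i)}\big)$$
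by gradient descent with step size $\eta$, taking $\sigma'(0)=0$. The initial weights are independent $N(0,\sigma_0^2)$ variables. The test error of a predictor is $R=\mathbb P(y\ne\operatorname{sign}f(\mathbf x))$, where $\operatorname{sign}0=-1$.

## 3 Main Results

### 3.1 Benign Overfitting at the Threshold

Define
$$h=\frac{\eta\sigma_p^2d}{2nm},\qquad \rho=\frac{2\sigma_0m\sqrt n}{\eta\sigma_p},\qquad L=\log\frac{dm}{h}.$$
Here $h$ is the effective step size. Up to a constant, $\rho$ is the norm of an initial filter divided by the norm of its first gradient step.

**Condition 3.1.** Suppose that:

1. The dimension satisfies $d\ge L^6\max\{n^2,\ n\mu^2/\sigma_p^2\}$.
2. The sample size and width satisfy $n\ge L^8$ and $m\ge L^2$.
3. The step size satisfies $h\le(nd)^{-1/2}$.
4. The initialization satisfies $L^4\le\rho\le L^{-3}\sqrt{d/n}$.

Up to logarithms, the first two items are those of Meng et al. (2023). The last makes the initialization somewhat larger than one gradient step, whereas Xu et al. (2024) take it much smaller. The choice $\rho=L^4$ is always admissible and needs no knowledge of $\mu$.

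**Theorem 3.2.** For every $\delta\in(0,1)$ and $P\ge1$ there is $p_0>0$ with the following property. Let $p<1/2$, and if $P\ge2$ let also $p\le p_0$. Under Condition 3.1, for all sufficiently large $d$, both of the following hold with probability at least $1-\delta$.

1. For every $t\ge1$ the training error is zero, and $\mathcal L(W^{(t)})\le 8/(ht)$.
2. If $n\ge\rho^2L^{12}D$, then for all $\rho\le t\le e^d/h$,
$$R(W^{(t)})\le p+\exp\Big(-\frac{c\,n\mu^4}{\sigma_p^4d}\Big).$$

With $\rho=L^4$, the requirement is $n\ge L^{20}D$ and generalization starts after $L^4$ steps. We have not optimized the powers of $L$. The bound remains valid while the training loss falls to $O(e^{-d})$. For $P=1$, since $\delta$ is arbitrary, the test error tends to $p$ in probability for every $p<1/2$.

### 3.2 Lower Bounds

**Theorem 3.3.** Let $\mu\ge\sigma_p$, and let $(u,v)$ be a uniformly random orthogonal pair of norm $\mu$. Every learning algorithm satisfies
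$$\mathbb E R\ \ge\ p+\frac{1-2p}{16}\exp\Big(-\frac{C\,n\mu^4}{\sigma_p^4d}\Big).$$

Gradient descent is rotation equivariant, so for it this bound holds at every fixed $(u,v)$. When $n=O(D)$ the network still interpolates, and its overfitting is harmful. Theorems 3.2 and 3.3 thus locate the transition at $n=\widetilde\Theta(D)$. Their exponents also have the same order, although one bound holds with probability $1-\delta$ and the other in expectation.

Next list all training patches as $x_1,\dots,x_N$, where $N=nP$. Consider predictors
$$f(\mathbf x)=\sum_{k=1}^N\sum_{l=1}^P\phi_{k,l}\big(\langle x_k,x^{(l)}\rangle,\|x^{(l)}\|\big),\tag{3.1}$$
where the functions $\phi_{k,l}$ may depend arbitrarily on the training set and even on $u,v$. This class contains every kernel predictor, with any coefficients and intercept, whose kernel is a sum of rotation-invariant kernels over pairs of patches. The neural tangent kernel of (2.1) is an example. For $P=1$ it covers all rotation-invariant kernels.

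**Theorem 3.4.** If $\mu\ge\sigma_p$, $n=o(d)$ and $n=o(D^2)$, then every predictor (3.1) satisfies
$$\mathbb ER\ge p+\frac{1-2p}4-o(1).$$

For example, take $\mu=\sigma_pd^{1/5}$. The interpolating network needs $\widetilde\Theta(d^{1/5})$ samples and kernels need $\Omega(d^{2/5})$. The condition $n\gtrsim\sigma_p^2d/\mu^2$ from margin theory asks for $d^{3/5}$ samples, and the condition of Xu et al. (2024) holds for no $n$.

## 4 Overview of Proof Technique

Rescaling the inputs and weights leaves $h,\rho,D$ unchanged, so from now on $\sigma_p=1$. Put
$$\lambda=\frac{n\mu^2}d,\qquad\beta=\sqrt{\frac nD}=\lambda\sqrt{\frac dn},\qquad T_0=\Big\lfloor\frac L{\log L}\Big\rfloor,\qquad T=\lceil L\rceil,$$
and write $e_{+1}=u$, $e_{-1}=v$. The hypothesis of Theorem 3.2(2) reads $\beta\ge\rho L^6$. We assume it in this section and in Appendices C–E.

Patch $k$ belongs to example $i(k)$ and equals $x_k=\bar x_k+\xi_k$, with mean $\bar x_k\in\{0,\pm u,\pm v\}$. Its *type* is $(\bar x_k,y_{i(k)})$. For a filter $(j,r)$, set $s_k=jy_{i(k)}$. The patch is *friendly* if $s_k=1$ and *hostile* otherwise. It is *active* at time $t$ if $\langle w_{j,r}^{(t)},x_k\rangle>0$.

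**Inactive patches are fresh samples.** During the first $T$ steps, an active friendly patch stays active, while an active hostile patch is switched off after one step and does not return. This suggests a virtual sequence for each filter. Set $\tilde w_0=w_{j,r}^{(0)}$ and $\mathcal C_{-1}=\mathbb R^d$, and define
$$\mathcal C_t=\{x\in\mathcal C_{t-1}:\langle\tilde w_t,x\rangle\le0\},\qquad \tilde w_{t+1}=\tilde w_t+V_t,$$
$$V_t=\frac hd\Big(\sum_{s_k=1,\ x_k\notin\mathcal C_t}x_k-\sum_{s_k=-1,\ x_k\in\mathcal C_{t-1}\setminus\mathcal C_t}x_k\Big).\tag{4.1}$$
Let $\mathcal F_{-1}$ be generated by $\tilde w_0$ and all the types. Let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$ and the indices and values of the patches outside $\mathcal C_t$.

**Lemma 4.1.** Given $\mathcal F_{t-1}$, the patches in $\mathcal C_{t-1}$ are independent, and patch $k$ has law $N(\bar x_k,I)$ conditioned on $\mathcal C_{t-1}$.

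This is the principle behind statistically equivalent blocks (Tukey, 1947; Fraser, 1953). We show that with high probability the true filter has exactly the activation pattern of (4.1) up to time $T$.

**Amplification of the signal.** Lemma 4.1 gives a scalar recursion for $\langle\tilde w_t,e\rangle/\|\tilde w_0\|$, where $e\in\{u,v\}$. A sampling fluctuation of order $n^{-1/2}$ is multiplied by at least $c\beta/\rho$ at every step. Along the filter's own feature $e_j$ the sign is preserved, so only one of the two opposite clusters becomes fully active. Along $e_{-j}$ the sign alternates, so the friendly patches of both clusters become active and their effects oppose each other.

Call filter $(j,r)$ *regular with sign* $\varsigma\in\{\pm1\}$ if:

- **(R1)** at most $n/\sqrt L$ friendly patches with mean in $\{\varsigma e_j,\ e_{-j},\ -e_{-j}\}$ are inactive at time $T_0$;
- **(R2)** at most $n/\sqrt L$ friendly patches with mean $-\varsigma e_j$ are inactive at time $0$ and active at time $T$.

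**Proposition 4.2.** Let $\pi_0=\Phi(-2/\sqrt\delta)/3$. With probability at least $1-\delta/2-o(1)$, for each $j$ there are disjoint sets $\mathcal R_{j,+},\mathcal R_{j,-}\subset[m]$ of regular filters with the indicated signs. Each has at least $\pi_0m$ elements, and together they omit $o(m)$ filters.

**Persistence under memorization.** At later times the loss couples the filters, and the argument becomes deterministic. Let
$$\gamma_i^{(t)}=y_if(W^{(t)},\mathbf x_i),\qquad\alpha_i^{(t)}=\frac1{1+e^{\gamma_i^{(t)}}},\qquad A_i^{(t)}=2h\sum_{\tau<t}\alpha_i^{(\tau)}.$$
Write $\underline A_t$ and $\overline A_t$ for the minimum and maximum of $A_i^{(t)}$ over $i$.

A regular filter is pulled by all of one cluster and by half of the opposite cluster. A bound of $2$ on ratios of weights, like that of Meng et al. (2023), is therefore exactly borderline. We use the filters of opposite sign to push the average ratio strictly below $2$. A maximal inequality then shows that only $o(n)$ further patches of the opposite cluster become active.

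**Proposition 4.3.** Let $c_1=\pi_0/(32P)$. On the events of Proposition 4.2 and Lemma A.1, for all $T\le t\le e^d/h$ and $j=\pm1$,
$$\langle w_{j,r}^{(t)},\varsigma e_j\rangle\ge(c_1-o(1))\lambda\underline A_t\qquad\text{for } r\in\mathcal R_{j,\varsigma},$$
$$\frac1m\sum_{r=1}^m|\langle w_{j,r}^{(t)},e_{-j}\rangle|\le\Big(\frac p2\,\mathbf 1\{P\ge2\}+o(1)\Big)\lambda\underline A_t .$$

The noise in a test point contributes about $\sqrt{n/d}\,\underline A_t$. The signal exceeds this by a factor of order $\beta$, which gives Theorem 3.2.

## 5 Conclusions

On noisy XOR data, a ReLU CNN trained by gradient descent interpolates at once and then recovers the hidden clusters from nearly the smallest possible sample. Kernel methods need quadratically more data.

Several questions remain open. We treat only orthogonal features, whereas Meng et al. (2023) allow correlated ones in their noise-free signal patch. We also retain the assumption $d\gtrsim n^2$, tie the initialization to the step size, and need a small flipping rate when $P\ge2$. Finally, we do not know whether gradient descent must lose a logarithmic factor.

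## Appendix A Decomposition and Concentration

Let $\kappa=L^{-2}$, and let $X$ be the $N\times d$ matrix of patches. For a given filter write $\omega=\|w^{(0)}\|$. Note that $\sigma_0\sqrt d=\rho h\sqrt{n/d}$ and $\lambda\le L^{-6}$.

**Lemma A.1.** Under Condition 3.1, the following event $\mathcal E$ has probability $1-o(1)$. Here $e\in\{u,v\}$.

- **(E1)** Every row of $XX^\top/d-I$ has $\ell_1$ norm at most $\kappa$. In particular $\|X\|^2\le2d$. Also $|\langle\xi_k,e\rangle|\le C\mu\sqrt L$.
- **(E2)** The matrix $\Xi=d^{-1}\big(XX^\top-(\langle\bar x_k,\bar x_l\rangle)_{k,l}\big)-I$ has norm at most $C\sqrt{n/d}$.
- **(E3)** Every filter satisfies $\frac12\le\omega/(\rho h\sqrt{n/d})\le2$, $\ |\langle w^{(0)},e\rangle|\le C\omega\mu\sqrt{L/d}$ and $|\langle w^{(0)},x_k\rangle|\le C\omega\sqrt L\le\kappa h$. Distinct initial filters have cosine $O(\sqrt{L/d})$.
- **(E4)** The number of patches of each type is within $C\sqrt{nL}$ of its expectation.
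- **(E5)** At time $0$, each patch is active for $(\frac12+o(1))m$ filters of each class $j$. For any two filters and any type with $n_0$ patches, each of the four initial activation patterns occurs on $n_0/4+o(n)$ of these patches.

*Proof.* Gaussian and chi-square tail bounds give
$$|\langle x_k,x_l\rangle-d\,\mathbf 1\{k=l\}|\le\mu^2+C\sqrt{dL},$$
as well as the bound on $\langle\xi_k,e\rangle$ and (E3). There are $O(e^{2L})$ such inequalities, and each fails with probability at most $e^{-3L}$. The row sums in (E1) are then $O(\lambda+n\sqrt{L/d})=o(\kappa)$.

For (E2), let $Z$ be the noise matrix. The standard singular value bounds for Gaussian matrices (Vershynin, 2018) give $\|ZZ^\top/d-I\|\le C\sqrt{N/d}$. They also show that $Z$ has norm $O(\sqrt N)$ on $\mathrm{span}(u,v)$. So the cross terms in $\Xi$ have norm $O(N\mu/d)=O(\sqrt{\lambda n/d})$.

Statement (E4) and the first part of (E5) follow from Hoeffding's inequality. For the second part, condition on the filters and types. The patches are then independent, and by (E3) each pattern has probability $\frac14+o(1)$. Hoeffding's inequality applies again. ∎

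The gradient update gives, for each filter,
$$w^{(t)}=w^{(0)}+\frac1d\sum_ks_kc_k^{(t)}x_k,\qquad c_k^{(t)}=2h\sum_{\tau<t}\alpha^{(\tau)}_{i(k)}\mathbf 1\{k\text{ active at }\tau\}\in[0,A^{(t)}_{i(k)}].\tag{A.1}$$
On $\mathcal E$ it follows that
$$|\langle w^{(t)},x_k\rangle-s_kc_k^{(t)}|\le\kappa(\overline A_t+h).\tag{A.2}$$
A hostile patch can therefore be active only while $c_k^{(t)}<\kappa(\overline A_t+h)$. Hence
$$c_k^{(t)}\le\kappa(\overline A_t+h)+2h\qquad\text{for hostile }k.\tag{A.3}$$

## Appendix B Coefficient Scale Analysis

**Lemma B.1.** On $\mathcal E$, the following hold for all $t\ge0$.

1. $\alpha_i^{(t)}\le e^5\alpha_{i'}^{(t)}$ for all $i,i'$.
2. A friendly patch that is active at time $t$ is active at time $t+1$.
3. $|2\alpha_i^{(t)}-1|\le Ch(t+1)$.
4. $e^{\gamma_i^{(t)}}\ge\frac12+ht/8$, and $\gamma_i^{(t)}>0$ if $t\ge1$.

*Proof.* We show by induction that all margins $\gamma_i$ are at least $-1$ and differ by at most $5$. This holds initially, since $|\gamma_i^{(0)}|\le2P\kappa h$. If it holds at time $t$, then so does item 1, and $e^{-\gamma_i}/4\le\alpha_i\le e^{-\gamma_i}$.

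By (E1), one step changes $\langle w,x_k\rangle$ by
$$2h\alpha_{i(k)}\big(s_k\mathbf 1\{k\text{ active}\}+O(\kappa)\big).$$
This proves item 2. It also shows that $s_k\sigma(\langle w,x_k\rangle)$ changes by an amount in $[0,2h\alpha_{i(k)}]$, up to an error $O(\kappa h\alpha_{i(k)})$. The upper value is attained when $k$ is friendly and active. Summing and using (E5),
$$\tfrac12Ph\alpha_i^{(t)}\le\gamma_i^{(t+1)}-\gamma_i^{(t)}\le5Ph\alpha_i^{(t)}.\tag{B.1}$$

If $\gamma_{i'}-\gamma_i\ge4$, then $\alpha_i/\alpha_{i'}\ge e^4/4>10$, so this difference does not grow. Otherwise it grows by at most $5Ph<1$. This closes the induction.

Item 3 and $\gamma_i^{(1)}>0$ follow from (B.1). So does $e^{\gamma_i^{(t+1)}}\ge e^{\gamma_i^{(t)}}+h/8$, which gives item 4. ∎

Summing over time, we obtain
$$\overline A_t\le e^5\underline A_t,\qquad \underline A_t\ge ht/2\ \ (t\le\lceil\rho\rceil),\qquad\overline A_t\le Cd\ \ (t\le e^d/h).\tag{B.2}$$
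The middle bound uses $h\rho\le1/n$.

## Appendix C Signal Learning in the First Steps

Fix a filter $(j,r)$. We have $\mu^2=\beta\sqrt{d/n}\ge L^{17}$. On $\mathcal E$, $\|V_t\|\le h\sqrt{2N/d}\le C\omega/\rho$, so
$$\|\tilde w_t-\tilde w_0\|\le C\omega L^{-3}\qquad(t\le T).\tag{C.1}$$
In the probabilistic arguments we intersect with $\mathcal E$, but never condition on it.

### C.1 The Virtual Sequence

*Proof of Lemma 4.1.* The claim holds for $t=0$. By (4.1), $\tilde w_t$ and $\mathcal C_t$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, we therefore have independent vectors and a fixed set $\mathcal C_t$. Reveal which vectors lie outside this set, and their values. The remaining vectors are still independent, and each is now conditioned on lying in $\mathcal C_t$. ∎

**Lemma C.1.** Fix a type with $n_0$ patches and law $\nu$, and a function $\psi$ with $|\psi|\le2$. With probability $1-o(1)$, for all $t\le T$:

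1. The sum of $\psi(x_k)$ over patches of this type in $\mathcal C_{t-1}\setminus\mathcal C_t$ equals $n_0\int_{\mathcal C_{t-1}\setminus\mathcal C_t}\psi\,d\nu+O(T\sqrt{nL})$.
2. Every patch $x_k\in\mathcal C_{t-1}$ satisfies $|\langle\tilde w_t,x_k\rangle|\ge\|\tilde w_t\|/(nL^2)$.

*Proof.* Let $R_t$ count the patches of this type in $\mathcal C_t$. Put $\bar\psi_t=\int_{\mathcal C_{t-1}\setminus\mathcal C_t}\psi\,d\nu/\nu(\mathcal C_{t-1})$, with the convention $0/0=0$. By Lemma 4.1 and Hoeffding's inequality, with probability $1-o(1)$ the sum in item 1 equals $R_{t-1}\bar\psi_t+O(\sqrt{nL})$ for all $t\le T$. Applied to $\psi=1$, this gives
$$R_t-n_0\nu(\mathcal C_t)=\frac{\nu(\mathcal C_t)}{\nu(\mathcal C_{t-1})}\big(R_{t-1}-n_0\nu(\mathcal C_{t-1})\big)+O(\sqrt{nL}).$$
Hence $R_t=n_0\nu(\mathcal C_t)+O(T\sqrt{nL})$, and item 1 follows.

For item 2, let $\nu_k=N(\bar x_k,I)$. By Lemma 4.1, $\mathbf 1\{x_k\in\mathcal C_t\}/\nu_k(\mathcal C_t)$ is a supermartingale starting at $1$. The slab $\{x:|\langle\tilde w_t,x\rangle|<\theta\|\tilde w_t\|\}$ has $\nu_k$-measure at most $\theta$. So the probability that $x_k$ lies both in $\mathcal C_{t-1}$ and in the slab is at most
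$$\theta\,\mathbb E\big[\mathbf 1\{x_k\in\mathcal C_{t-1}\}/\nu_k(\mathcal C_{t-1})\big]\le\theta .$$
Take $\theta=1/(nL^2)$ and sum over $k$ and $t$. ∎

**Lemma C.2.** With probability $1-o(1)$, for all $t\le T$, a friendly patch is active for the true filter exactly when $x_k\notin\mathcal C_t$. A hostile patch is active exactly when $x_k\in\mathcal C_{t-1}\setminus\mathcal C_t$.

*Proof.* Work on $\mathcal E$ and the event of Lemma C.1(2), and assume the claim before time $t$.

Suppose first that $x_k\notin\mathcal C_{t-1}$. If $k$ is friendly, it is still active by Lemma B.1. If $k$ is hostile, then $c_k^{(t)}\ge h/2$, and (A.2) gives $\langle w^{(t)},x_k\rangle\le-h/2+\kappa h(2T+1)<0$.

Now suppose $x_k\in\mathcal C_{t-1}$. Its coefficient is zero in both sequences. By Lemma B.1(3), every other coefficient $c_l^{(t)}$ differs from its virtual counterpart by $O(h^2T^2)$. So (E1), (E3) and $h\le(nd)^{-1/2}$ give
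$$|\langle w^{(t)}-\tilde w_t,x_k\rangle|\le C\kappa h^2T^2\le\frac{C\omega}{n\rho}<\frac{\|\tilde w_t\|}{nL^2}.$$
The two inner products thus have the same sign. ∎

### C.2 A Scalar Recursion

For $e\in\{\pm u,\pm v\}$, define
$$b_t=\frac{\langle\tilde w_t,e\rangle}\omega,\qquad \bar b_t=\min\{|b_t|,1\},\qquad M_t=\max_{\tau\le t}|b_\tau|.$$
Let $S_\pm(t)$ be the $N(\pm e,I)$-measure of $\mathcal C_t$. Put $\Delta_t=S_-(t)-S_+(t)$, so that $\Delta_{-1}=0$.

**Lemma C.3.** On $\mathcal E$, for $t\le T$:

1. $S_\pm(t)=\Phi\big(-\max_{\tau\le t}(\pm b_\tau)\big)+O(1/L)$.
2. $|\Delta_t|\le CLM_t$.
3. $\operatorname{sign}(b_t)\Delta_t\ge c\,\bar b_t-CLM_{t-1}$ if $t\ge1$.

*Proof.* Fix the data. Let $\xi\sim N(0,I)$ be independent, and put $Y_\tau=\langle\tilde w_\tau,\xi\rangle/\omega$. Then
$$S_\pm(t)=\mathbb P(Y_\tau\pm b_\tau\le0\text{ for all }\tau\le t).$$
By (C.1) and Chebyshev's inequality, $\max_\tau|Y_\tau-Y_0|\le1/L$ except with probability $O(L^{-3})$. This gives item 1.

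Each $Y_\tau$ has density at most $1$. Removing the shift $b_\tau$ therefore changes $S_\pm(t)$ by at most $|b_\tau|$. This gives item 2, and also
$$\operatorname{sign}(b_t)\Delta_t=\mathbb P\big(|Y_t|<|b_t|,\ Y_\tau\le0\text{ for all }\tau<t\big)+O(LM_{t-1}).$$

Let $\Pi$ be the projection orthogonal to $\tilde w_t$. By (C.1), $\tilde w_\tau$ equals a positive multiple of $\tilde w_t$ minus $\sum_{\tau\le\tau'<t}\Pi V_{\tau'}$. So the last event contains the intersection of the independent events
$$\{-|b_t|<Y_t\le0\}\quad\text{and}\quad\mathcal H=\{\langle\Pi V_\tau,\xi\rangle\ge0\text{ for all }\tau<t\}.$$
The first has probability at least $c\,\bar b_t$. It remains to prove $\mathbb P(\mathcal H)\ge c$.

Rescale $V_\tau$ to $U_\tau=X^\top a_\tau/\sqrt{Nd}$, where $a_\tau\in\{0,\pm1\}^N$ lists the coefficients in (4.1). Let $g\sim N(0,I_N)$. The map $\Pi X^\top/\sqrt{Nd}$ has norm at most $\sqrt{2/N}$, so the Sudakov–Fernique inequality gives
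$$\mathbb E\max_\tau|\langle\Pi U_\tau,\xi\rangle|\le\sqrt{2/N}\;\mathbb E\max_\tau|\langle a_\tau,g\rangle|\le3\sqrt2 .$$
For the last step, the friendly supports of the $a_\tau$ are nested and contribute at most $2\sqrt N$ by Doob's inequality. The hostile supports are disjoint and contribute at most $\sqrt N$. Hence the symmetric set $\mathcal B=\{\xi:\max_\tau|\langle\Pi U_\tau,\xi\rangle|\le10\}$ has measure at least $1/2$.

Let $F$ be the set of friendly patches active at time $0$. By (E4) and (E5), $|F|=(\frac14+o(1))N$. Put $\zeta=\sum_{k\in F}x_k/\sqrt{Nd}$, so that $\|\zeta\|\le\sqrt2$. Every $a_\tau$ equals $1$ on $F$, so $\langle U_\tau,\zeta\rangle\ge|F|/N-\kappa$. By (E3) and (C.1),
$$|\langle\zeta,\tilde w_t\rangle|/\|\tilde w_t\|=O(\sqrt{NL/d}+L^{-3})=o(1).$$
Thus $\langle\Pi U_\tau,\zeta\rangle\ge1/5$, and $\mathcal B+z\subset\mathcal H$ for $z=50\zeta$. By the symmetry of $\mathcal B$,
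$$\mathbb P(\xi\in\mathcal B+z)=e^{-\|z\|^2/2}\,\mathbb E[\mathbf 1_{\mathcal B}\cosh\langle z,\xi\rangle]\ge\tfrac12e^{-\|z\|^2/2}\ge c.\qquad∎$$

Let $G=h\lambda/(4\omega)$. On $\mathcal E$ we have $G\ge\beta/(8\rho)\ge L^6/8$. Let $q=1-p$ if $e=\pm e_j$, and $q=p$ otherwise.

**Lemma C.4.** With probability $1-o(1)$, for all $t<T$,
$$b_{t+1}=b_t+G\Big[(2q-1)\Delta_t+(1-q)\Delta_{t-1}+O\Big(\frac{L^3}{\sqrt n}+\frac{\min\{M_t,1\}}L\Big)\Big].\tag{C.2}$$

*Proof.* Write $\langle x_k,e\rangle/\mu^2=\chi_k+g_k/\mu$. Here $\chi_k\in\{0,\pm1\}$ depends only on the type, and $g_k=\langle\xi_k,e\rangle/\mu$ is standard normal. Then $b_{t+1}-b_t$ is $4G/n$ times the signed sum of these numbers over the patches in (4.1).

On $\mathcal E$ we may replace $g_k/\mu$ by its clipped version $\psi_0(g_k)\in[-1,1]$. Apply Lemma C.1(1) to each type and each set $\mathcal C_{\tau-1}\setminus\mathcal C_\tau$, and use (E4). This replaces the sums by integrals at a total cost of $O(T^2\sqrt{nL})=O(L^3\sqrt n)$.

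In expectation, each of the means $\pm e$ has $nq/4$ friendly and $n(1-q)/4$ hostile patches. So the terms $\chi_k$ contribute
$$\frac n4\big[q\Delta_t-(1-q)(\Delta_t-\Delta_{t-1})\big],$$
which is the main term.

It remains to bound the integrals of $\psi_0$, which has mean zero. Conditionally on the coordinate $g$, the measure of $\mathcal C_t$ differs from its value at $g=0$ by at most $CL|g|M_t/\mu$. Indeed, the constraint at time $\tau$, normalized by $\omega$, is shifted by $gb_\tau/\mu$, and the part of $\tilde w_\tau$ orthogonal to $e$ has norm at least $\omega/2$. Therefore, for every type,
$$\Big|\int_{\mathcal C_t}\psi_0\,d\nu\Big|\le\min\Big\{\frac{CLM_t}{\mu^2},\frac1\mu\Big\}\le\frac{\min\{M_t,1\}}L.\qquad∎$$

### C.3 The First Step

The first step is exactly $b_1=b_0+GZ_{j,r}(e)/\sqrt n$, where
$$Z_{j,r}(e)=\frac4{\sqrt n}\sum_ks_k(\chi_k+g_k/\mu)\,\mathbf 1\{k\text{ active at }0\}.$$

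**Lemma C.5.** For each filter and each $e$, $\ \mathbb P(|Z_{j,r}(e)|<1/L)=o(1)$. With probability at least $1-\delta/2-o(1)$, for all $j,\varsigma\in\{\pm1\}$, at least $2\pi_0m$ indices $r$ satisfy $\varsigma Z_{j,r}(e_j)>0$.

*Proof.* Put $K=2n^{-1/2}\sum_ks_k\chi_k$, so that $\mathbb EK^2=2$. Condition on types satisfying (E4). Condition also on two filters $(j,r)$ and $(j,r')$ satisfying the parts of (E3) that do not involve the patches. The summands are then independent over $k$.

The terms containing $g_k$ have total mean $O(\sqrt{nL/d}/\mu)$ and variance $O(\mu^{-2})$, so they are negligible. Each activation probability is $\frac12+O(\mu\sqrt{L/d})$, and $\sqrt n\,\mu\sqrt{L/d}=\sqrt{\lambda L}=o(1)$. The remaining sums for the two filters therefore have means $K+o(1)$, variances $2+o(1)$ and covariance $o(1)$. Their summands are bounded by $4/\sqrt n$.

By the bivariate central limit theorem, the joint distribution function of $(Z_{j,r},Z_{j,r'})$ given the types is uniformly within $o(1)$ of that of two independent $N(K,2)$ variables. This proves the first claim. By Chebyshev's inequality, it also shows that the fraction of $r$ with $\varsigma Z_{j,r}>0$ is $\Phi(\varsigma K/\sqrt2)+o(1)$ with probability $1-o(1)$. Finally, for each $j$ we have $|K|\le\sqrt{8/\delta}$ with probability at least $1-\delta/4$. ∎

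### C.4 Proof of Proposition 4.2

We show that, with probability $1-o(1)$, the filter is regular with sign $\varsigma=\operatorname{sign}Z_{j,r}(e_j)$. Markov's inequality then leaves only $o(m)$ exceptions, and Lemma C.5 completes the proof. Work on $\mathcal E$, on the events of Lemmas C.1, C.2 and C.4, and on the event that $|Z_{j,r}(e)|\ge1/L$ for both features.

**Growth.** Consider the property
$$M_{t-1}\le\bar b_t/L^2,\qquad\bar b_t\ge L^4/\sqrt n.\tag{$H_t$}$$
By (E3), $|b_0|\le C\sqrt{\lambda L/n}\le n^{-1/2}$. Since $G\ge L^6/8$ and $n\ge L^8$, property $(H_1)$ holds and $b_1$ has the sign of $Z_{j,r}(e)$.

Assume $(H_t)$. Lemma C.3 gives $\Delta_{t-1}=O(\bar b_t/L)$ and $\operatorname{sign}(b_t)\Delta_t\ge c\,\bar b_t$. Lemma C.3(2) and (C.2) at time $t-1$ give $b_t=O(G\bar b_t/L)$. The error term in (C.2) at time $t$ is $O(\bar b_t/L)$. Hence
$$b_{t+1}=G(2q-1)\Delta_t\,(1+O(1/L)).$$
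In particular $|b_{t+1}|\ge L^5\bar b_t$, and $b_{t+1}$ has the sign of $(2q-1)b_t$. If $|b_t|<L^{-2}$, then $(H_{t+1})$ follows.

Let $t_*$ be the first time $t\ge1$ with $|b_t|\ge L^{-2}$. Then $(H_{t_*})$ holds, and
$$t_*\le2+\frac{\log n}{10\log L}\le T_0-2,\qquad|b_{t_*+1}|\ge L^3 .$$

**The filter's own feature.** Take $e=\varsigma e_j$, so that $2q-1>0$. Then $b_1,\dots,b_{t_*+1}$ and $\Delta_{t_*}$ are positive. Let $t>t_*$ and suppose $b_1,\dots,b_t>0$. Lemma C.3(1) gives
$$S_+(t)=O(1/L),\qquad S_-(t)=\tfrac12+O(1/L).\tag{C.3}$$
The bracket in (C.2) is then positive, so $b_{t+1}>0$. By induction, (C.3) holds for $t_*<t\le T$. We also have $S_-(0)=\frac12+O(1/L)$.

**The other feature.** Now $q=p$. Choose $e=\pm e_{-j}$ so that $b_{t_*}>0$. Then $\Delta_{t_*}>0$ and $b_{t_*+1}\le-L^3$, so $S_-(t_*+1)=O(1/L)$. Add (C.2) at times $t_*$ and $t_*+1$, using $b_{t_*}=O(G/L)$ and $\Delta_{t_*-1}=O(1/L)$. This gives
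$$b_{t_*+2}=G\big[p\Delta_{t_*}+(1-2p)S_+(t_*+1)+O(1/L)\big].$$
If $S_+(t_*+1)>L^{-1/2}$, then $b_{t_*+2}\ge L^5$ and so $S_+(t_*+2)=O(1/L)$. Since the sets $\mathcal C_t$ decrease, in every case $S_+(T_0)\le L^{-1/2}$ and $S_-(T_0)=O(1/L)$.

Lemma C.1(1) converts these measures into counts of patches, with error $O(L^3\sqrt n)=O(n/L)$. Each type involved has at most $n/3$ patches. Lemma C.2 transfers the counts to the true filter, which gives (R1) and (R2). ∎

## Appendix D Signal Learning under Noise Memorization

This appendix proves Proposition 4.3. Let $T\le t\le e^d/h$. By (B.2), $hT_0=o(\underline A_t)$. So by (A.3), hostile coefficients are $o(\underline A_t)$. By Lemma B.1(2), a friendly patch active at time $T_0$ has $c_k^{(t)}\ge(1-o(1))\underline A_t$.

For a given filter define $B_t(e)=d^{-1}\sum_ks_kc_k^{(t)}\langle\bar x_k,e\rangle$. Since $\omega=h\lambda/(4G)$, we have $\omega\sqrt L=o(\lambda\underline A_t)$. By (E1), the noise vectors contribute $O(\lambda\overline A_t\sqrt L/\mu)$ to $\langle w^{(t)},e\rangle$. Therefore both $\langle w^{(t)},e\rangle$ and $B_t(e)$ equal
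$$\frac\lambda n\Big(\sum_{s_k=1,\ \bar x_k=e}c_k^{(t)}-\sum_{s_k=1,\ \bar x_k=-e}c_k^{(t)}\Big)+o(\lambda\underline A_t).\tag{D.1}$$

### D.1 Comparison of Cumulative Weights

Let $m\varphi_i$ be the number of pairs $(r,k)$ such that $i(k)=i$ and patch $k$ is active for filter $(y_i,r)$ at time $T_0$. Then $P/2-o(1)\le\varphi_i\le P$.

**Lemma D.1.** For every $i$, $\ A_i^{(t)}\le(3-2\varphi_i/P+o(1))\,\underline A_t$.

*Proof.* By (A.2) and Lemma B.1(2), for all $\tau\le t$,
$$\varphi_iA_i^{(\tau)}-E\le\gamma_i^{(\tau)}\le PA_i^{(\tau)}+E,\qquad E:=C(\kappa\overline A_t+hT_0)=o(\underline A_t).$$
Consider $\varphi_iA_i^{(\tau)}-PA_{i'}^{(\tau)}$. If it exceeds $2E$, then $\gamma_i^{(\tau)}>\gamma_{i'}^{(\tau)}$. Hence $\alpha_i^{(\tau)}<\alpha_{i'}^{(\tau)}$, and the difference decreases at the next step. Otherwise it grows by at most $2hP$. Thus
$$\varphi_iA_i^{(t)}\le P\underline A_t+2E+2hP.$$
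Finally, $P/\varphi\le3-2\varphi/P$ on $[P/2,P]$ by convexity. ∎

### D.2 The Filter's Own Feature

Fix $r\in\mathcal R_{j,\varsigma}$ and $e=\varsigma e_j$. Put $n'=n(1-p)/4>n/8$. By (R1), the first sum in (D.1) is at least $(n'-o(n))\underline A_t$.

Among the friendly patches with mean $-e$, let $J$ be those active at time $0$. Let $J_t$ be those inactive at time $0$ and active at time $t$. By (E5), $|J|=n'/2+o(n)$.

For each $r'\in\mathcal R_{j,-\varsigma}$, (E5) shows that $n'/4+o(n)$ patches of $J$ are initially inactive for $(j,r')$. By (R1) for that filter, all but $o(n)$ of them are active for it at time $T_0$. These activations come in addition to the initial ones, so
$$\sum_{k\in J}(\varphi_{i(k)}-P/2)\ge\pi_0n'/4-o(n).$$
Lemma D.1 now gives
$$\sum_{k\in J}c_k^{(t)}\le\Big(n'-\frac{\pi_0n'}{2P}+o(n)\Big)\underline A_t.$$
The only other nonzero terms in the second sum of (D.1) come from $J_{t-1}$, and each is at most $3\underline A_t$. Hence
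$$B_t(e)\ge\big(2c_1-3|J_{t-1}|/n-o(1)\big)\lambda\underline A_t.\tag{D.2}$$

We prove by induction that $B_t(e)\ge c_1\lambda\underline A_t$. At $t=T$ this follows from (D.2) and (R2). Suppose it holds at all times in $[T,t]$. We bound $|J_t|$.

Write $\mathbf c^{(\tau)}=(s_lc_l^{(\tau)})_{l\le N}$. Let $k\in J_t\setminus J_T$ first become active at time $\tau\in(T,t]$. Then $c_k^{(\tau)}=0$, so
$$0<\langle w^{(\tau)},x_k\rangle=\langle w^{(0)},x_k\rangle-B_\tau(e)+(\Xi\mathbf c^{(\tau)})_k .$$
By (E3) and the induction hypothesis, $(\Xi\mathbf c^{(\tau)})_k\ge c_1\lambda\underline A_\tau/2$.

Group the times in $(T,t]$ by the integer $\ell$ for which $2^\ell\le\underline A_\tau<2^{\ell+1}$. By (B.2) there are $O(\log(d/h))=O(L)$ groups. For a group with last time $\tau'$, put
$$Q_k=\sum_{\tau<\tau'}\big|\big(\Xi(\mathbf c^{(\tau+1)}-\mathbf c^{(\tau)})\big)_k\big| .$$
The triangle inequality, (E2) and Lemma B.1(1) give
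$$\|Q\|\le\|\Xi\|\sum_{\tau<\tau'}2h\sqrt N\max_i\alpha_i^{(\tau)}\le C\sqrt{n/d}\,\sqrt n\,2^\ell .$$
Every patch of $J_t$ first activated in this group has $Q_k\ge c_1\lambda2^{\ell-1}$. So there are at most $Cn^2/(d\lambda^2)=Cn/\beta^2$ such patches. Summing over the groups,
$$|J_t|\le n/\sqrt L+CLn/\beta^2=o(n),$$
uniformly in $t$. Then (D.2) gives the claim at time $t+1$. Together with (D.1), this proves the first bound of Proposition 4.3.

### D.3 The Other Feature

Take $e=e_{-j}$. Each sum in (D.1) has $np/4+o(n)$ terms. By Lemma D.1, each term lies in $[0,(2+o(1))\underline A_t]$. Thus every filter satisfies
$$|\langle w^{(t)}_{j,r},e_{-j}\rangle|\le(p/2+o(1))\lambda\underline A_t,$$
which is the claim for $P\ge2$.

Let $P=1$. Averaging (R1) over $r$ gives $\sum_k(1-\varphi_{i(k)})=o(n)$, where $k$ ranges over the patches in these two sums. By Lemma D.1, each sum is then at most $(np/4+o(n))\underline A_t$. For a regular filter, (R1) gives the matching lower bound, so the two sums cancel up to $o(n\underline A_t)$. The remaining $o(m)$ filters contribute $o(\lambda\underline A_t)$ to the average. ∎

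## Appendix E Proof of Theorem 3.2

Part 1 holds on $\mathcal E$ by Lemma B.1(4) and $\log(1+e^{-z})\le e^{-z}$. It uses no lower bound on $\beta$.

For part 2, take $p_0=\pi_0c_1$. The events of Lemma A.1 and Proposition 4.2 hold together with probability at least $1-\delta$ for large $d$. Let $\rho\le t\le e^d/h$. Consider a test point with signal $\varsigma e_j$ and noise vectors $\xi^{(1)},\dots,\xi^{(P)}$. The ReLU is nonnegative and $1$-Lipschitz, so Proposition 4.3 gives
$$j\,f(W^{(t)},\mathbf x)\ge\frac{\pi_0c_1}3\lambda\underline A_t-H,\qquad H=\frac1m\sum_{j',r,l}|\langle w^{(t)}_{j',r},\xi^{(l)}\rangle| .$$
By (A.1), (E3) and (B.2),
$$\|w_{j',r}^{(t)}\|\le2\rho h\sqrt{n/d}+\sqrt{2N/d}\;\overline A_t\le C\sqrt{n/d}\;\underline A_t .$$
The mean and the Lipschitz constant of $H$ are therefore $O(\lambda\underline A_t/\beta)$. Since $\beta\to\infty$, Gaussian concentration gives $\mathbb P(jf\le0)\le e^{-c\beta^2}$. The theorem follows from $\beta^2=n/D$ and the identity
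$$R=p+(1-2p)\,\mathbb P(\operatorname{sign}f\ne\bar y).\qquad∎\tag{E.1}$$

## Appendix F Proofs of the Lower Bounds

### F.1 Proof of Theorem 3.3

We couple two nearby problems in which the same test patch has opposite labels. Let $x=u+\xi$ with $\xi\sim N(0,I)$. Let $x'$ be the reflection of $x$ in the hyperplane orthogonal to $u-v$. This reflection swaps $u$ and $v$, so $(u,v,x')$ has the law of $(u,v,v+\xi)$.

Let $O$ be the rotation in the plane of $x'$ and $x$ that sends $x'$ to $x$. Put $u'=Ou$ and $v'=Ov$. The triple $(u',v',x)$ has the same Gram matrix as $(u,v,x')$. Both triples have orthogonally invariant laws, because the construction commutes with orthogonal maps. Hence $(u',v',x)$ also has the law of $(u,v,v+\xi)$.

Since $\mu\ge1$, with probability at least $1/2$,
$$\|O-I\|=\frac{\|x-x'\|}{\|x\|}=\frac{\sqrt2\,|\langle x,u-v\rangle|}{\mu\|x\|}\le\frac{C\mu}{\sqrt d}.$$
On this event $\|u-u'\|$ and $\|v-v'\|$ are at most $C\mu^2/\sqrt d$. Conditioning on clusters, labels and positions shows that the training sets of the two problems have Kullback–Leibler divergence at most $Cn\mu^4/d$.

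Use the same position and the same remaining test patches in both problems. The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$. Apply it to the event that the algorithm predicts $-1$ at this test point. The expected errors on the clusters $u$ and $v$ then sum to at least $\frac14e^{-Cn/D}$. Each cluster has weight $1/4$, and (E.1) finishes the proof. ∎

### F.2 Proof of Theorem 3.4

With probability $1-o(1)$ we have $XX^\top\succeq(d/2)I$. This follows by projecting the patches orthogonally to $u,v$ and using $N=o(d)$. Fix such a training set, the position of the test signal patch $x=\bar x+\xi$, and the other test patches.

**Removing the norm.** Let $x_E$ be the projection of $x$ onto the span of $u$, $v$ and the training patches. This span has dimension $N'\le N+2$. Then $\|x\|^2=\|x_E\|^2+Y$, where $Y\sim\chi^2_{d-N'}$ is independent of $x_E$.

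For each of the four means, $\|x_E\|^2$ has expectation $\mu^2+N'$ and variance $2N'+4\mu^2=o(d)$. The density of $Y$ is unimodal with maximum $O(d^{-1/2})$. So replacing $\|x\|^2$ by $\mu^2+N'+Y$ changes its joint law with $x_E$ by $o(1)$ in total variation. Make this replacement and condition on $Y$.

**Reduction to independent coordinates.** Put $\theta(e)=\sqrt{2/d}\,Xe$. We can write
$$\sqrt{2/d}\,Xx=\theta(\bar x)+g^0+g,$$
where $g\sim N(0,I_N)$ and $g^0\sim N(0,2XX^\top/d-I)$ are independent. Condition on $g^0$. The predictor now has the form $\sum_kf_k(\theta_k(\bar x)+g_k)$, with the same functions $f_k$ for all four means.

**Pairing opposite clusters.** For $e\in\{u,v\}$, let $\Sigma_e$ be the sum of the predictions on two independent test points with means $e$ and $-e$. It is unchanged if the two $k$-th coordinates are swapped. Swap each pair independently with probability $1/2$. Relative to $N(0,I_2)$, the $k$-th pair $(z,z')$ then has density
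$$e^{-\theta_k^2}\cosh(\theta_k(z-z')).$$
The second moment of this density is $\cosh(2\theta_k^2)\le e^{2\theta_k^4}$. So the total divergence from the standard Gaussian is at most $2\sum_k\theta_k(e)^4$. Its expectation over the training set is $O(n\mu^8/d^2)=O(n/D^2)=o(1)$.

By Pinsker's inequality, the expected total variation distance between $\Sigma_u$ and $\Sigma_v$ is $o(1)$. Therefore
$$\mathbb P(\Sigma_u\le0)+\mathbb P(\Sigma_v>0)\ge1-o(1).$$
If $\Sigma_u\le0$, one of the points from $\pm u$ is misclassified. If $\Sigma_v>0$, one of the points from $\pm v$ is misclassified. The four cluster errors thus sum to at least $1-o(1)$, and (E.1) gives the theorem. ∎
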